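# A Study on the Approximation Error of Trained PAVE Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

"*Parameter vector = Trained factor × Random factor*". The PAVE specification of a learnware is a low-rank update $BA$, where $A$ is random and shared and $B$ is trained. Shi et al. (2026) compare specifications through $B$ alone, and bound the resulting error in cosine similarity by $O((nL)^{-1/2})$ for $L$ layers of width $n$. Their argument needs $B$ to be independent of $A$, and we show that the bound can fail after training. We then prove bounds that hold for trained factors. In the neural tangent kernel regime, for any loss and at any stage of gradient descent, the error is $O(\sqrt{N\ln(nL)/(nR)})$. Here $N$ is the dimension of the span of the sample gradients, and the effective rank $R$ can be as large as $rL$ for adapters of rank $r$. This rate is optimal up to the logarithm. For Gaussian $A$ and convex losses we improve it to $O((nR)^{-1/2}+r/n)$, whatever the sample size, and the term $r/n$ is necessary. For Gaussian $A$ and any loss with a unique unregularized minimizer, that term disappears.

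## 1 Introduction

"*Parameter vector = Trained factor × Random factor*". Imagine a learnware dock (Zhou and Tan, 2024) that publishes a pre-trained model together with a random matrix $A$. Every developer and every user fine-tunes the model by an update $BA$, keeps the data private, and uploads the small factor $B$. The dock matches models to users by the cosine between these factors. How close is it to the cosine between the updates themselves? Can training exploit the particular matrix $A$ and pull the two apart?

Shi et al. (2026) address the first question in their study of the **Pa**rameter **Ve**ctor (PAVE) specification. Their Theorem 4 asserts an error $O(\epsilon)$ with probability $1-\delta$ once $nL$ is of order $\epsilon^{-2}\ln(4/\delta)$. The proof assumes that $B$ is balanced across layers. It gains the factor $L$ by holding $B$ constant and summing independent errors over the layers.

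However, $B$ is obtained by minimizing a loss of $BA$, so it depends on every layer of $A$. To our knowledge, the best available guarantee that tolerates this dependence is the operator norm bound, of order $\sqrt{(r+\ln L)/n}$. That bound gains nothing from depth and deteriorates with the rank.

In this paper, we bound the error after training. The contributions are as follows:

- We prove the rate $\sqrt{N\ln(nL)/(nR)}$ under the Kaiming uniform initialization and the neural tangent kernel (NTK) assumption used by Shi et al. (Theorem 3). No convexity, smoothness, conditioning or incoherence is required. The rate improves on the operator norm bound when $N\ln(nL)\ll rR$.
- Under Gaussian initialization, we show that convex training adds at most $O(r/n)$ to the rate for fixed matrices. Unique unregularized minimizers of arbitrary losses attain that rate, $(nR)^{-1/2}$, which is up to $\sqrt r$ times smaller than $(nL)^{-1/2}$ (Theorem 5).
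- We give lower bounds attained by exact minimizers (Theorem 6). They show that the dependence on $N$ in Theorem 3, the term $r/n$, and the Gaussian hypothesis are all needed.

## 2 Problem Setup

Layer $l\in[L]$ has a random factor $A^l\in\mathbb R^{r\times n}$ and a trained factor $B^l\in\mathbb R^{m\times r}$. We identify every tuple of $L$ matrices with a block diagonal matrix, and superscripts $l$ denote blocks. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|B\|_4=\|B^\top B\|^{1/2}$ for the Schatten 4-norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

The process has three parts.

1. **Initialization.** The entries of all $\sqrt n A^l$ are independent. They are either all uniform on $[-\sqrt3,\sqrt3]$ (Kaiming uniform) or all standard Gaussian. Their fourth moment $\mu_4$ is $9/5$ or $3$, respectively. We put $W=AA^\top$.

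2. **Training.** Task $i\in\{1,2\}$ has a loss $F_i$ of the full update, fixed before $A$ is drawn, and a weight decay $\lambda_i\ge0$. Its specification is
$$B_i\in\arg\min_B\ F_i(BA)+\tfrac{\lambda_i}{2}\|B\|^2.\tag{1}$$
If $\lambda_i=0$, which is Equation (24) of Shi et al., we take a minimizer of least norm. Minimizers are assumed to exist and to be chosen measurably.

3. **Identification.** For nonzero $B_1,B_2$, the dock incurs the error
$$\mathrm{Err}=|\cos(B_1A,B_2A)-\cos(B_1,B_2)|.$$

Our bounds use two effective ranks, which the dock can compute from the uploaded factors:
$$R=\min_i\frac{\|B_i\|^4}{\|B_i\|_4^4},\qquad R_\infty=\min_i\frac{\|B_i\|^2}{\|B_i\|_{\rm op}^2}.$$
They satisfy $\sqrt R\le R_\infty\le R\le rL$. The balance condition of Shi et al., $\sum_l\|B_i^l\|^4\le(\kappa/L)\|B_i\|^4$, implies $R\ge L/\kappa$. We do not assume it.

In all upper bounds, $\delta\in(0,1)$, $t=\ln(30/\delta)$, and
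$$n\ge C_0(r+\ln L+t)\tag{2}$$
for a sufficiently large absolute constant $C_0$.

## 3 Methodology

Section 3.1 reduces the problem to quadratic forms and recalls the known bounds. Section 3.2 gives the main theorem, for factors trained in the NTK regime. Section 3.3 gives faster rates under Gaussian initialization.

### 3.1 Reduction to Quadratic Forms

A common rescaling of inner products does not change a cosine. We may therefore center the quadratic forms at any convenient multiple of the identity.

**Lemma 1.** *Let $U_1,U_2,U_1',U_2'$ be nonzero and $a>0$. If*
$$|\langle U_i',U_j'\rangle-a\langle U_i,U_j\rangle|\le\gamma a\|U_i\|\|U_j\|\quad\text{for all }i,j\in\{1,2\},$$
*then $|\cos(U_1',U_2')-\cos(U_1,U_2)|\le2\gamma$.*

*Proof.* We may assume $\gamma<1$ and $a=\|U_i\|=1$. Call the cosines $\rho'$ and $\rho$, and let $d=\|U_1'\|\|U_2'\|$. Then $|d-1|\le\gamma$, so $|\rho'-\rho|\le|\rho'||1-d|+|d\rho'-\rho|\le2\gamma$. □

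Two known estimates follow, each with probability at least $1-\delta$ (see Appendix A):
$$\mathrm{Err}\le C\sqrt{\frac t{nR}}\qquad\text{for }B_1,B_2\text{ fixed before }A\text{ is drawn},\tag{3}$$
$$\mathrm{Err}\le2\|W-I\|_{\rm op}\le C\sqrt{\frac{r+\ln L+t}{n}}\qquad\text{for all }B_1,B_2.\tag{4}$$
Estimate (3) is a form of the Hanson–Wright inequality. It contains the rate of Shi et al. for fixed factors. The question is where trained factors fall between (3) and (4).

### 3.2 Trained Factors in the NTK Regime

In the NTK regime the network is replaced by its linearization at the pre-trained weights. Let $\mathcal S$ be the span of the gradients of its outputs on the samples of both tasks. Then each $F_i(X)$, and each per-sample loss, depends only on the orthogonal projection of $X$ onto $\mathcal S$. This is the only property of the regime that we use. The dimension $N$ of $\mathcal S$ is at most the number of samples times the number of outputs.

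**Lemma 2.** *In the NTK regime, the specifications (1) lie in $\mathcal SA^\top=\{XA^\top:X\in\mathcal S\}$. So does every iterate of full or stochastic gradient descent started at $B=0$, with any step sizes, momentum and weight decay.*

*Proof.* Since $\langle BA,X\rangle=\langle B,XA^\top\rangle$, the losses depend only on the projection of $B$ onto $\mathcal SA^\top$. Their gradients thus lie in this subspace, and a component orthogonal to it only increases the norm. □

This is the usual representer argument. It does not reduce the problem to (3), because the subspace $\mathcal SA^\top$ moves with $A$. Moreover, the map $X\mapsto XA^\top$ may be badly conditioned on $\mathcal S$, or even singular. The error must therefore be controlled by the realized matrix $B$ rather than by $X$.

**Theorem 3.** *Use either initialization, and put $c_*=1+(r+\mu_4-2)/n$. Let $\mathcal S$ be any fixed subspace of updates, of dimension $N\ge1$, and let $u=N\ln(nL)+t$. With probability at least $1-\delta$,*
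$$\big|\|BA\|^2-c_*\|B\|^2\big|\le C\sqrt{\frac un}\,\|B\|_4^2\qquad\text{for all }B\in\mathcal SA^\top.\tag{5}$$
*On the same event, for all nonzero $B_1,B_2\in\mathcal SA^\top$,*
$$\mathrm{Err}\le C\sqrt{\frac{N\ln(nL)+t}{nR}}.\tag{6}$$

For balanced factors, (6) recovers the rate $(nL)^{-1/2}$ up to the factor $\sqrt{N\ln(nL)}$, and it does not grow with $r$. The event is the same for all losses, labels and stopping times, so these may even be chosen after seeing $A$.

We outline the idea here and give the proof in Appendix B. For $B=XA^\top$, we truncate the spectrum of $X^\top X$ at a level chosen so that the excess has rank $O(u/r)$. The excess is harmless because of its low rank. The truncated part is spread over so many directions that, with overwhelming probability, $A$ cannot shrink it. This allows its error to be bounded by its realized size. Finally, counting sign patterns of polynomials shows that the truncated parts have metric entropy $O(N\ln(nL))$, however $\mathcal S$ is conditioned.

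The theorem also gives a bound for factors that are only near $\mathcal SA^\top$, with no assumption on how they were trained.

**Corollary 4.** *On the event of Theorem 3, all nonzero $B_1,B_2$ with $\operatorname{dist}(B_i,\mathcal SA^\top)\le\zeta\|B_i\|$ satisfy*
$$\mathrm{Err}\le C\sqrt{u/n}\,(R^{-1/2}+\zeta^2)+4\zeta\|W-c_*I\|_{\rm op}.$$

### 3.3 Faster Rates under Gaussian Initialization

A developer may have so many samples that (6) is no better than (4). Gaussian initialization removes this difficulty, because the row space of a Gaussian matrix is independent of its Gram matrix $W$. The set of available updates depends only on the row space. Hence $W$ can influence the update only through the preference for small $\|B\|$.

**Theorem 5.** *Use Gaussian initialization, and let $B_1,B_2$ be given by (1). Each of the following holds with probability at least $1-\delta$.*

*(a) Let $F_1,F_2$ be arbitrary, with no NTK assumption. If $\lambda_1=\lambda_2=0$ and the minimizers are almost surely unique, then*
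$$\mathrm{Err}\le C\sqrt{\frac t{nR}}.$$

*(b) Let $F_1,F_2$ be finite convex functions that depend only on the projection onto a fixed subspace $\mathcal S$ of dimension $N$, possibly the whole space. For any fixed $\lambda_1,\lambda_2\ge0$,*
$$\mathrm{Err}\le C\sqrt{\frac t{nR}}+\frac Cn\min\Big\{\frac{N+t}{R_\infty},\ r+t\Big\}.\tag{7}$$

The second term of (7) is the price of training. Up to a constant it is at most the square of the bound (4), for every sample size and every weight decay. The proof is in Appendix C.

For a dock with $K$ learnwares, one applies these theorems to each learnware–user pair with $\delta/K$ in place of $\delta$. The selected learnware then has update similarity within twice the largest error bound of the best one.

## 4 Analysis

We now show that the additional terms and hypotheses above are necessary. Each loss used here is a function of finitely many linear functionals of the update, so it is the loss of an exactly linear model.

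**Theorem 6.** *In each case below there are two tasks, with $\lambda_1=\lambda_2=0$, whose specifications (1) satisfy the stated bounds with probability at least $0.9$.*

*(a) Use either initialization. Let $r,h\ge1$, $J\ge300$, $L=3Jh$, and let $m=n$ be sufficiently large. There are polynomial losses with $N=2J+1$ such that*
$$R\ge rL/4\quad\text{and}\quad\mathrm{Err}\ge c\sqrt{N/(nR)}.$$

*(b) Use Kaiming uniform initialization. Let $r=1$, $L\ge C$, and let $m=n$ be sufficiently large. There are strongly convex losses such that*
$$R\ge L/7\quad\text{and}\quad\mathrm{Err}\ge0.2/\sqrt n.$$

*(c) Use Gaussian initialization. Let $m=2$, $10\le r\le n$, $1\le k\le r/2$ and $L\ge Cn^2$. There are least squares losses with $N=kL+1$ such that*
$$R\ge cL\quad\text{and}\quad\mathrm{Err}\ge ck/n.$$

**Sample size.** Part (a) matches (6) up to $\sqrt{\ln(nL)}$, for every rank and for $N$ up to order $L$.

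**Initialization.** In part (b) the minimizers are unique and balanced, yet the error does not decrease with $L$. Thus Theorem 4 of Shi et al. does not hold for trained factors as stated. Both parts of Theorem 5 also fail under Kaiming uniform initialization.

**Convex training.** In part (c), take $n\ge Cr$ and $L$ of order $n^2$. At constant confidence, (2) holds and the first term of (7) is $O(n^{-3/2})$. The error is at least of order $N/(nL)$, and reaches order $r/n$ at $k=\lfloor r/2\rfloor$.

The constructions are in Appendix D.

## 5 Related Work

This section places the results among work on learnware, random projections, and training in random subspaces.

**Learnware.** The paradigm is described by Zhou and Tan (2024). Parameter vectors were used as specifications by Tan et al. (2025). Shi et al. (2026) proposed the approximation studied here and gave the first bound on its error. Their work is the closest to ours.

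**Random Projections.** Preservation of angles between fixed vectors is studied by Shi et al. (2012) and Tadić et al. (2024). For block diagonal matrices, Park et al. (2011) showed that concentration improves when the signal is spread across blocks. Estimate (3) belongs to this line and to that of the Hanson–Wright inequality (Rudelson and Vershynin, 2013), and we claim no novelty for it. Uniform versions are due to Krahmer et al. (2014), Eftekhari et al. (2015) and Srinivasa et al. (2020). In these results the set being embedded is fixed before the matrix is drawn. In Theorem 3 it is an image under that same matrix, and the form to be controlled is quartic in $A$.

**Training in Random Subspaces.** LoRA is due to Hu et al. (2022). Zhang et al. (2023) and Hao et al. (2024) observed that with frozen $A$ it accumulates randomly projected gradients, which is the content of Lemma 2. The stability step in Theorem 5(b) is in the spirit of dual random projection (Zhang et al., 2013). Two further devices in our proofs are classical: comparison with a nearby typical point (Ledoux, 2001), and bounding complexity by sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).

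## 6 Conclusion and Discussions

We have bounded the error of comparing trained PAVE specifications through their small factors, and have shown where the rates cannot be improved. The choice between uniform and Gaussian initialization does not affect the rate for fixed factors, but it changes the rate after training.

Several limits remain. We do not know whether the logarithm in (6) is needed. We also do not know whether the $N$-dependent bound in (7) holds under uniform initialization. Iterates of Adam can leave $\mathcal SA^\top$ and are covered only by Corollary 4. Like the theorem of Shi et al., our results compare $B$ with $BA$ and say nothing about full fine-tuning. Finally, they concern matrices $A$ with independent entries. A dock that is free to orthonormalize the rows of $A$ makes this particular error zero.

## A Details on the Probabilistic Tools

We use four standard facts.

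**(F1) Concentration.** Let $s>0$. For a 1-Lipschitz function $h$, and for a closed set $G$ with $\Pr(A\in G)\ge1/2$,
$$\Pr\big(|h(A)-\mathbb Eh|>2\sqrt{s/n}\big)\le2e^{-s},\qquad\Pr\big(\operatorname{dist}(A,G)>2\sqrt{s/n}\big)\le e^{-s}.$$
For Lipschitz or polynomial $h$, we also have $\operatorname{Var}h\le(2/n)\,\mathbb E\|\nabla h\|^2$.

For Gaussian entries these are the concentration, isoperimetric and Poincaré inequalities (Ledoux, 2001). They transfer to the uniform law, which is the image of the Gaussian law under the $\sqrt{6/\pi}$-Lipschitz map $\sqrt3(2\Phi-1)$, where $\Phi$ is the normal distribution function.

**(F2) Sample covariance** (Vershynin, 2018, Theorem 4.6.1). For each $l$ and $s>0$, with probability at least $1-2e^{-s}$,
$$\|W^l-I\|_{\rm op}\le C\Big(\sqrt{\tfrac{r+s}n}+\tfrac{r+s}n\Big).$$
Under (2), integration and a union bound give $\mathbb E\|W^l-I\|_{\rm op}^4\le Cr^2/n^2$, $\mathbb E\|A\|_{\rm op}^4\le C$, and (4). They also show that the event
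$$\mathcal E=\{\tfrac12I\preceq W\preceq2I\}$$
has probability at least $1-e^{-t}$.

**(F3) Matrix functions.** For symmetric $H,H'$ and a $K$-Lipschitz scalar function $\chi$, we have $\|\chi(H)-\chi(H')\|\le K\|H-H'\|$. This is seen by expanding both sides in the two eigenbases.

**(F4) Sign patterns** (Matoušek, 2002, Theorem 6.2.1). A family of $q$ real polynomials of degree at most $d$ in $N$ variables realizes at most $(50dq)^N$ sign vectors in $\{-,0,+\}^q$.

For $p\in\{-1,1,2\}$, let $\psi_p(x)=\min\{\max\{x,1/2\},2\}^p$. The law of $A^l$ is invariant under signed permutations of its rows. Hence $\mathbb E\psi_p(W)=c_pI$, with $c_p\in[1/4,4]$ and $c_1\ge1/2$. Put
$$D_p=\psi_p(W)-c_pI.$$
Then $\|D_p\|_{\rm op}\le4$, and $D_p=W^p-c_pI$ on $\mathcal E$.

**Lemma 7.** *For fixed $Y,Z$ of the shape of $B$, each of the following holds with probability at least $1-2e^{-s}$:*
$$|\langle YD_p,Z\rangle|\le C\sqrt{s/n}\,\|Y^\top Z\|,\qquad\|YD_p\|\le C\sqrt{(r+s)/n}\,\|Y\|.$$

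*Proof.* Apply (F3) to $x\mapsto\psi_p(x^2)$ and the matrix $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. This shows that $D_p$ is a $C$-Lipschitz function of $A$. The centered variable $\langle YD_p,Z\rangle$ is therefore $C\|Y^\top Z\|$-Lipschitz, and (F1) gives the first bound.

By the Poincaré inequality, each entry of $YD_p$ has variance at most $C/n$ times the squared norm of the corresponding row of $Y$. Each row has $r$ entries in its block, so $\mathbb E\|YD_p\|^2\le Cr\|Y\|^2/n$. Since $\|YD_p\|$ is $C\|Y\|$-Lipschitz, (F1) gives the second bound. □

We shall use the inequalities $\|Y^\top Z\|\le\|Y\|_4\|Z\|_4$ and $\|Y^\top Z\|\le\|Y\|_{\rm op}\|Z\|$. The first, with Lemmas 1 and 7 for $p=1$, gives (3).

## B Details on Trained Factors in the NTK Regime

Write $E=E(A)=AA^\top-c_*I$. Then (5) is a bound on $\langle B^\top B,E\rangle$. For $X\in\mathcal S$, let $T(X)=\min(X^\top X,I)$, where the minimum is applied to the eigenvalues.

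*Proof of Theorem 3.* The proof has three steps. We first cover the matrices $T(X)$ by a small net. We then analyze one point of the net. Finally we split an arbitrary $X^\top X$ into its truncation and an excess of low rank.

**Step 1.** Let $d=nL$ and $\eta=d^{-2}$.

**Lemma 8.** *Every subset of $\{T(X):X\in\mathcal S\}$ contains an $\eta$-net of itself with at most $(900d^6)^N$ points.*

*Proof.* Let $S(X)=(I+X^\top X)^{-1}$. Then $T(X)=\chi(S(X))$, where $\chi(x)=\min(1/x-1,1)$ is 4-Lipschitz on $(0,1]$. By (F3), if $\|T(X)-T(X')\|>\eta$, then $S(X)$ and $S(X')$ differ by more than $1/(4d^3)$ in some entry.

The entries of $S(X)$ lie in $[-1,1]$. By Cramer's rule they have the form $p_{ij}/p_0$, where $p_0=\det(I+X^\top X)>0$. Both $p_{ij}$ and $p_0$ are polynomials of degree at most $2d$ in the $N$ coordinates of $X$.

Consider the polynomials $p_{ij}-yp_0$, where $y$ ranges over the multiples of $1/(4d^3)$ in $[-1,1]$. There are at most $9d^5$ of them. Points $X,X'$ as above give different sign vectors. By (F4), an $\eta$-separated set of matrices $T(X)$ has at most $(900d^6)^N$ points, and a maximal such set is a net. □

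**Step 2.** Fix $s\ge1$, and set
$$k=\frac{64s}r,\qquad\theta=2\sqrt{\frac sn},\qquad b=\frac{r\sqrt k}n=\frac{8\sqrt{rs}}n.$$
The number $k$ need not be an integer. We have
$$b\sqrt k=\frac{rk}n=16\theta^2,\qquad b\ge\frac8n,\qquad\frac2{\sqrt n}\le\theta,\qquad\frac{\theta}{\sqrt n}\le b.\tag{8}$$

**Lemma 9.** *Let $T$ be fixed and block diagonal, with $0\preceq T\preceq I$ and $\|T\|^2\le k$. Outside an event of probability at most $5e^{-s}$, the following hold whenever $\mathcal E$ does.*

*(i) Every block diagonal $H$ with $\operatorname{rank}H^l\le4\|T^l\|^2$ for all $l$ satisfies $|\langle H,E\rangle|\le C\theta\|H\|$.*

*(ii) If $\|T\|^2=k$, then $M=ATA^\top$ satisfies $\|M\|\ge b/4$ and $|\langle M,E\rangle|\le C\theta\|M\|$.*

*Proof.* Regard $M$ as a function of $A$, and define
$$f(A)=\langle M(A),E(A)\rangle,\qquad g(A)=\|M(A)\|^{1/2},\qquad w(A)^4=\sum_l\|E^l(A)\|_{\rm op}^4\|T^l\|^2.$$
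The function $g(A)=\|T^{1/2}A^\top\|_4$ is 1-Lipschitz. Let $\bar g=\mathbb Eg$.

*Two deterministic bounds.* In each block,
$$\|A^lT^l\|^2=\big\langle(T^l)^{1/2}(A^l)^\top A^l(T^l)^{1/2},T^l\big\rangle\le\|M^l(A)\|\,\|T^l\|.$$
By Cauchy–Schwarz over the blocks, all $A,A'$ satisfy
$$\|AT\|^2\le\sqrt k\,g(A)^2,\qquad\|E(A')AT\|\le w(A')g(A).\tag{9}$$

*Moments.* By (F2) and $|c_*-1|\le2r/n$, we have $\mathbb E\|E^l\|_{\rm op}^4\le Cr^2/n^2$. The inner product of a row of $A^l$ with a unit vector has fourth moment at most $3/n^2$. Expanding in an eigenbasis of $T^l$ and using Minkowski's inequality gives $\mathbb E\|A^lT^l\|^4\le3(r/n)^2\|T^l\|^4$. Summing over blocks, with Cauchy–Schwarz for the second bound, we obtain
$$\mathbb Ew^4\le Cb^2,\qquad\mathbb E\|EAT\|^2\le Cb^2.\tag{10}$$

The matrix $\mathbb E[(A^\top A)^2]$ is diagonal, by the sign symmetry of the columns. Each diagonal entry equals
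$$\frac{r\mu_4+r(r-1)+(n-1)r}{n^2}=c_*\frac rn.$$
Since $\mathbb EA^\top A=(r/n)I$, it follows that $\mathbb Ef=0$.

Next, $\nabla f=2EAT+2MA$. By (F1), $\mathbb Eg^8\le C(\bar g^8+n^{-4})$. The Poincaré inequality, (F2), (8) and (10) now give
$$\mathbb Ef^2\le\frac Cn\Big(b^2+(\mathbb E\|A\|_{\rm op}^4)^{1/2}(\mathbb Eg^8)^{1/2}\Big)\le\frac Cn(b+\bar g^2)^2.$$

*A nearby typical matrix.* Let $G$ be the closed set of matrices $A'$ satisfying
$$\|A'\|_{\rm op}\le C,\quad w(A')^2\le Cb,\quad\|E(A')A'T\|\le Cb,\quad|f(A')|\le\frac{C(b+\bar g^2)}{\sqrt n}.\tag{11}$$
For $C$ large enough, Markov's inequality gives $\Pr(A\in G)\ge1/2$. By (F1), outside an event of probability at most $5e^{-s}$, there is $A'\in G$ such that
$$\|A-A'\|\le\theta,\qquad\bar g\le g(A)+\theta,\qquad\|AT\|\ge\mathbb E\|AT\|-\theta.\tag{12}$$
Write $E'=E(A')$. On $\mathcal E$ we have $\|E-E'\|\le(\|A\|_{\rm op}+\|A'\|_{\rm op})\theta\le C\theta$.

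*Part (i).* The nuclear norm of $H^l$ is at most $2\|T^l\|\|H^l\|$. Two applications of Cauchy–Schwarz give
$$|\langle H,E'\rangle|\le2\|H\|\Big(\sum_l\|E'^l\|_{\rm op}^2\|T^l\|^2\Big)^{1/2}\le2\|H\|\big(w(A')^2\sqrt k\big)^{1/2}\le C\theta\|H\|,$$
where the last step uses (8) and (11). Adding $|\langle H,E-E'\rangle|\le C\theta\|H\|$ proves (i).

*Part (ii).* Here $\mathbb E\|AT\|^2=rk/n=16\theta^2$ and $\operatorname{Var}\|AT\|\le2/n\le\theta^2$. Thus $\mathbb E\|AT\|\ge3\theta$, and $\|AT\|\ge2\theta$ by (12). From (8) and (9),
$$\|M\|=g(A)^2\ge4\theta^2/\sqrt k=b/4.\tag{13}$$
Since $T$ and $E'$ are symmetric,
$$f(A)=f(A')+\langle M,E-E'\rangle+\langle A-A',E'AT\rangle+\langle A-A',E'A'T\rangle.$$
By (9), (11) and (12), the last three terms are bounded in absolute value by $C\theta\|M\|$, $C\theta\sqrt{b\|M\|}$ and $C\theta b$. For the first term, (8), (11) and (12) give
$$|f(A')|\le\frac{C(b+\|M\|+\theta^2)}{\sqrt n}\le C\theta(b+\|M\|).$$
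By (13), all four bounds are at most $C\theta\|M\|$. □

**Step 3.** Take $s=t+\ln2+N\ln(900d^6)$, so that $s\le Cu$. By Lemma 8, choose $\eta$-nets of the two sets
$$\{T(X):X\in\mathcal S,\ \|T(X)\|^2\le k\}\quad\text{and}\quad\{T(X):X\in\mathcal S,\ \|T(X)\|^2=k\}.$$
With probability at least $1-6e^{-t}\ge1-\delta$, the event $\mathcal E$ holds and Lemma 9 applies at every point of both nets. We work on this event.

We first pass from a net point $T$ to a matrix $\tilde T=T(X)$ with $\|\tilde T-T\|\le\eta$. Suppose that $\|\tilde T\|^2\le k$ and $\operatorname{rank}H^l\le\|\tilde T^l\|^2$ for all $l$. If $H^l\ne0$, then $\|\tilde T^l\|\ge1$, and so $\|T^l\|\ge\|\tilde T^l\|/2$. Lemma 9(i) therefore gives
$$|\langle H,E\rangle|\le C\theta\|H\|.\tag{14}$$

Suppose next that $\|\tilde T\|^2=k$. Take $T$ in the second net, and put $\tilde M=A\tilde TA^\top$. By (8) and (13), $\|M\|\ge2/n$. Since $\|E\|\le2\sqrt{rL}$ on $\mathcal E$,
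$$\|\tilde M-M\|\le2\eta\le\|M\|/2,\qquad|\langle\tilde M-M,E\rangle|\le4\eta\sqrt{rL}\le4n^{-3/2}\le\theta\|M\|.$$
Lemma 9(ii) then gives
$$|\langle\tilde M,E\rangle|\le C\theta\|\tilde M\|.\tag{15}$$

Now let $B=XA^\top$ with $X\in\mathcal S$. Inequality (5) is homogeneous, so we may rescale $X$.

If $\operatorname{rank}X\le k$, rescale so that all nonzero singular values are at least 1. Then $\|T(X)^l\|^2=\operatorname{rank}X^l$ for all $l$. Applying (14) to $H=B^\top B$ proves (5).

If $\operatorname{rank}X>k$, note that $\|T(\alpha X)\|^2$ increases continuously from $0$ to $\operatorname{rank}X$ as $\alpha$ grows. Rescale so that $\tilde T=T(X)$ has $\|\tilde T\|^2=k$. Then
$$B^\top B=\tilde M+H,\qquad H=A(X^\top X-I)_+A^\top.$$
Every eigenvalue of $(X^l)^\top X^l$ above 1 contributes 1 to $\|\tilde T^l\|^2$. Hence $\operatorname{rank}H^l\le\|\tilde T^l\|^2$. Both $\tilde M$ and $H$ are positive semidefinite, so each has norm at most $\|B^\top B\|$. Adding (14) and (15) proves (5).

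Finally, normalize $\|B_i\|_4=1$ and apply (5) to $B_i\pm B_j$. Polarization and homogeneity give
$$|\langle B_iE,B_j\rangle|\le C\sqrt{u/n}\,\|B_i\|_4\|B_j\|_4\qquad\text{for }B_i,B_j\in\mathcal SA^\top.\tag{16}$$
Lemma 1 with $a=c_*\ge1$ yields (6). □

*Proof of Corollary 4.* Normalize $\|B_i\|=1$, and let $B_i'$ be the projection of $B_i$ onto $\mathcal SA^\top$. Then
$$\|B_i'\|_4\le R^{-1/4}+\zeta,\qquad|\langle B_iE,B_j\rangle-\langle B_i'E,B_j'\rangle|\le2\zeta\|E\|_{\rm op}.$$
Apply (16) to $B_i',B_j'$, and then Lemma 1. □

## C Details on Gaussian Initialization

Write $A=W^{1/2}Q$, so that $QQ^\top=I$. Right multiplication of $A^l$ by an orthogonal matrix preserves its law and fixes $W^l$. Hence, given $W$, the blocks $Q^l$ are independent and uniform among matrices with orthonormal rows. In particular $Q$ is independent of $W$.

We condition on $Q$ throughout. Since $D_p$ is a function of $W$, Lemma 7 applies to any $Y,Z$ that depend only on $Q$. On $\mathcal E$, multiplication by $W^{\pm1/2}$ changes the effective ranks by at most a constant factor.

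*Proof of Theorem 5(a).* The matrix $V_i=B_iW^{1/2}$ is the unique minimizer of $V\mapsto F_i(VQ)$, so it depends only on $Q$. On $\mathcal E$,
$$\langle B_iA,B_jA\rangle=\langle V_i,V_j\rangle,\qquad\langle B_i,B_j\rangle=c_{-1}\langle V_i,V_j\rangle+\langle V_iD_{-1},V_j\rangle.$$
Apply Lemma 7 with $s=t$ to the three pairs $(i,j)$, and then Lemma 1. The failure probability is at most $7e^{-t}\le\delta$. □

*Proof of Theorem 5(b).* The proof has three steps. We construct a reference solution independent of $W$, bound its distance from the trained solution, and show that this distance enters the error only quadratically.

**Step 1.** Let $\mathcal Y=\mathcal SQ^\top$, a subspace of dimension at most $N$, and let $\Pi$ be the orthogonal projection onto it. We drop the index $i$ in this step.

The convex function $\varphi(V)=F(VQ)$ depends only on $\Pi V$. Put $V=BW^{1/2}$ and $Y=BW^{-1/2}$, so that $V=YW$. By Lemma 2, $Y\in\mathcal Y$.

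Let $V^0$ minimize $\varphi(\cdot)+\lambda\|\cdot\|^2/(2c_1)$, with least norm if $\lambda=0$. Put $Y^0=V^0/c_1$ and $Z=Y-Y^0$. Then $Y^0$ depends only on $Q$, and $Y^0,Z\in\mathcal Y$. We claim that
$$\langle Z,V-V^0\rangle\le0.\tag{17}$$

If $\lambda>0$, the optimality conditions are $-\lambda Y\in\partial\varphi(V)$ and $-\lambda Y^0\in\partial\varphi(V^0)$. Then (17) is the monotonicity of $\partial\varphi$.

If $\lambda=0$, then $V$ and $V^0$ minimize $U\mapsto\langle UW^{-1},U\rangle$ and $U\mapsto\|U\|^2$, respectively, over the convex set $\arg\min\varphi$. Thus $\langle Y,V^0-V\rangle\ge0$ and $\langle Y^0,V-V^0\rangle\ge0$. Adding these gives (17).

On $\mathcal E$ we have $V-V^0=c_1Z+YD_1=ZW+Y^0D_1$. Substituting each expression in (17) yields
$$\|Z\|\le2\|\Pi(YD_1)\|,\qquad\|Z\|\le2\|Y^0D_1\|.\tag{18}$$

**Step 2.** Let $\eta_i=\max_{p\in\{1,2\}}\|\Pi(Y_iD_p)\|$, so that $\|Z_i\|\le2\eta_i$. We bound $\eta_i$ in two ways.

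Take $1/4$-nets of the unit balls of $\mathcal Y$ for the operator norm and for the Frobenius norm, each in its own norm and of size at most $9^N$. The supremum of a bilinear form over the two balls is at most twice its maximum absolute value over the nets. Apply Lemma 7 with $s=t+N\ln81$. With probability at least $1-4e^{-t}$,
$$\|\Pi(YD_p)\|\le C\sqrt{(N+t)/n}\,\|Y\|_{\rm op}\qquad\text{for all }Y\in\mathcal Y,\ p\in\{1,2\}.$$

Also, with probability at least $1-8e^{-t}$, Lemma 7 gives $\|Y_i^0D_p\|\le C\sqrt{(r+t)/n}\,\|Y_i^0\|$ for $i,p\in\{1,2\}$. By the second bound in (18),
$$\eta_i\le\max_p\|Y_i^0D_p\|+4\|Z_i\|\le C\sqrt{(r+t)/n}\,\|Y_i^0\|.$$
By the first bound in (18), $\|Y_i^0\|\le9\|Y_i\|$. Altogether,
$$\frac{\eta_i^2}{\|Y_i\|^2}\le\Delta:=\frac Cn\min\Big\{\frac{N+t}{R_\infty},\ r+t\Big\}.\tag{19}$$

**Step 3.** For $p\in\{1,2\}$,
$$\langle Y_iD_p,Y_j\rangle-\langle Y_i^0D_p,Y_j^0\rangle=\langle Z_i,Y_jD_p\rangle+\langle Y_iD_p,Z_j\rangle-\langle Z_iD_p,Z_j\rangle.$$
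Since $Z_i,Z_j\in\mathcal Y$, the right side is at most $20\eta_i\eta_j$ in absolute value. With probability at least $1-12e^{-t}$, Lemma 7 gives, for all $i,j,p\in\{1,2\}$,
$$|\langle Y_i^0D_p,Y_j^0\rangle|\le C\sqrt{t/n}\,(\|Y_i\|_4+2\eta_i)(\|Y_j\|_4+2\eta_j).$$
Using (19) and $t\le n$, we conclude that
$$|\langle Y_iD_p,Y_j\rangle|\le C\Big(\sqrt{\frac t{nR}}+\Delta\Big)\|Y_i\|\|Y_j\|.$$

Now $\langle B_i,B_j\rangle=\langle Y_iW,Y_j\rangle$ and $\langle B_iA,B_jA\rangle=\langle Y_iW^2,Y_j\rangle$. By Lemma 1, both cosines are within $C(\sqrt{t/(nR)}+\Delta)$ of $\cos(Y_1,Y_2)$. Including $\mathcal E$, the total failure probability is at most $25e^{-t}\le\delta$. □

## D Details on the Lower Bounds

*Proof of Theorem 6.* Parts (a) and (b) share one expansion. Fix $r$ and $L$, let $m=n\to\infty$, and put
$$\xi_l=\sqrt n\,(\operatorname{tr}W^l/r-1).$$
By the central limit theorem, the $\xi_l$ converge jointly to independent $\mathcal N(0,(\mu_4-1)/r)$ variables. Moreover,
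$$\operatorname{tr}(W^l)^2=2\operatorname{tr}W^l-r+\|W^l-I\|^2=r(1+2\xi_l/\sqrt n)+O_P(1/n).$$

Suppose that $B_i$ is a positive multiple of the matrix with blocks $\beta_{il}(A^l)^\top$, where $\beta_i\in\mathbb R^L$ is a possibly random unit vector. The two cosines are then the cosines of $\beta_1,\beta_2$ with weights $\operatorname{tr}W^l$ and $\operatorname{tr}(W^l)^2$. Let $\rho=\beta_1\cdot\beta_2$. A Taylor expansion in the weights, uniform in $\beta_1,\beta_2$, gives
$$\sqrt n\,\mathrm{Err}=\Big|\sum_l\xi_l\Big(\beta_{1l}\beta_{2l}-\frac\rho2(\beta_{1l}^2+\beta_{2l}^2)\Big)\Big|+o_P(1),\qquad R=\frac{r+o_P(1)}{\max_i\sum_l\beta_{il}^4}.\tag{20}$$

**Part (a).** Divide the layers into a group $0$ of size $Jh$ and $J$ pairs of groups $j,j'$, each group of size $h$. For a group $g$, let $z_g(X)=\sum_{l\in g}\operatorname{tr}X^l$. These are $2J+1$ independent linear functionals. Define
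$$F_1=(z_0-J)^2,\qquad F_2=F_1+\sum_{j=1}^J\big[(z_j-1)^2+z_{j'}^2\big]\big[z_j^2+(z_{j'}-1)^2\big].$$

Put $\kappa_g=\sum_{l\in g}\operatorname{tr}W^l$. For prescribed values $z_g(BA)$, the factor of least norm has $B^l=z_g(A^l)^\top/\kappa_g$ on group $g$. Its squared norm is $\sum_gz_g^2/\kappa_g$. Hence $B_1$ is supported on group $0$. The factor $B_2$ is supported on group $0$ and on the member of each pair with the larger $\kappa_g$. Both $\beta_i$ are asymptotically constant on their supports, so $\rho\to1/\sqrt2$ and $R\to rL/3$ in probability.

Let $\bar\xi_g$ be the average of $\xi_l$ over group $g$. By (20),
$$\sqrt n\,\mathrm{Err}=\frac1{4\sqrt2}\Big|\frac1J\sum_j\max(\bar\xi_j,\bar\xi_{j'})-\bar\xi_0\Big|+o_P(1).$$
Put $\sigma^2=(\mu_4-1)/(rh)$. The limit of the variable inside the absolute value has mean $\sigma/\sqrt\pi$ and variance at most $2\sigma^2/J$. By Chebyshev's inequality, it exceeds $\sigma/(2\sqrt\pi)$ with probability at least $1-8\pi/J>0.9$. Since $\sigma^2\ge cN/(rL)$, part (a) follows.

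**Part (b).** Define
$$F_2(X)=\sum_l\Big(\tfrac12\|X^l\|^2-\operatorname{tr}X^l\Big),\qquad F_1(X)=F_2(X)+\sqrt{n/3}\,\sum_l\max_j\|X^le_j\|.$$
Consider a layer with $A^l=a^\top$, and put $\gamma=\sqrt{n/3}\,\|a\|_\infty$. This is the maximum of $n$ independent uniform variables on $[0,1]$, so $\gamma=1-O_P(1/n)$. Also $\|a\|=1+\xi_l/(2\sqrt n)+O_P(1/n)$.

As a function of $B^l=v$, the first loss in this layer is $\frac12\|a\|^2\|v\|^2-a\cdot v+\gamma\|v\|$. The second is the same without its last term. Therefore
$$B_1^l=\frac{(\|a\|-\gamma)_+}{\|a\|^3}\,a,\qquad B_2^l=\frac a{\|a\|^2}.$$
Outside an event of limiting probability $2^{-L}$, it follows that $\beta_1=\xi_+/\|\xi_+\|+o_P(1)$ and $\beta_{2l}=L^{-1/2}+o_P(1)$.

Let $m_p$ be the $p$-th moment of the positive part of $\mathcal N(0,\sigma^2)$, where now $\sigma^2=4/5$. Then
$$m_1=\frac\sigma{\sqrt{2\pi}},\qquad m_2=\frac{\sigma^2}2,\qquad m_3=\frac{2\sigma^3}{\sqrt{2\pi}},\qquad m_4=\frac{3\sigma^4}2.$$
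In (20), let first $n\to\infty$ and then $L\to\infty$. By the law of large numbers, in probability,
$$\sqrt n\,\mathrm{Err}\to\sqrt{m_2}-\frac{m_1m_3}{2m_2^{3/2}}=\sqrt{\frac25}\Big(1-\frac2\pi\Big)>0.22,\qquad\frac RL\to\frac{m_2^2}{m_4}=\frac16.$$
This proves part (b).

**Part (c).** Let $y=L\sqrt{r/(r-k-1)}$, and define
$$F_1(X)=\Big(\sum_lX^l_{11}-y\Big)^2,\qquad F_2(X)=F_1(X)+\sum_l\sum_{j\le k}\big(X^l_{2j}-\mathbf 1_{j=1}\big)^2.$$
Let $a_l$ be the first column of $A^l$, and let $G_l$ consist of its first $k$ columns. The block $B_1^l$ has rows $\alpha a_l^\top$ and $0$, and the block $B_2^l$ has rows $\alpha a_l^\top$ and $v_l^\top$, where
$$\alpha=\frac y{\sum_l\|a_l\|^2},\qquad v_l=G_l(G_l^\top G_l)^{-1}e_1.$$
Thus $\cos(B_1,B_2)=(1+x)^{-1/2}$ and $\cos(B_1A,B_2A)=(1+x')^{-1/2}$, with
$$x=\frac{\sum_l\|v_l\|^2\sum_l\|a_l\|^2}{y^2},\qquad\frac{x'}x=\frac{\sum_l\|v_l^\top A^l\|^2}{\sum_l\|v_l\|^2}\cdot\frac{\sum_l\|a_l\|^2}{\sum_l\|a_l^\top A^l\|^2}.$$

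The number $\|v_l\|^{-1}$ is the distance from $a_l$ to the span of the other columns of $G_l$. Hence $\|v_l\|^2$ has the law of $n/\chi^2_{r-k+1}$. Also,
$$\|v_l^\top A^l\|^2=1+\|v_l\|^2\chi^2_{n-k}/n,\qquad\|a_l^\top A^l\|^2=\|a_l\|^4+\|a_l\|^2\chi^2_{n-1}/n,$$
where the chi-square variables are independent of $v_l$ and of $a_l$, respectively. The four means are
$$\mathbb E\|v_l\|^2=\frac n{r-k-1},\qquad\mathbb E\|v_l^\top A^l\|^2=\frac{n+r-2k-1}{r-k-1},$$
$$\mathbb E\|a_l\|^2=\frac rn,\qquad\mathbb E\|a_l^\top A^l\|^2=\frac{r(n+r+1)}{n^2}.$$

Since $r-k+1\ge6$, each of these four variables has second moment at most $C$ times its squared mean. Apply Chebyshev's inequality to the four sums, and Markov's inequality to $\sum_l\|a_l\|^4$ and $\sum_l\|v_l\|^4$. With probability at least $0.9$, and with absolute implied constants,
$$R\ge cL,\qquad x=1+O(L^{-1/2}),\qquad\frac{x'}x=1-\frac{2k+2}{n+r+1}+O(L^{-1/2}).$$
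For $L\ge Cn^2$ this gives $x-x'\ge ck/n$ and $0\le x'\le x\le2$. Hence $\mathrm{Err}\ge ck/n$. □
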